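# Best Approximation and Perturbation Property in Smooth, Strictly Convex, Reflexive Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** He and Ng proved that, in a Hilbert space, the perturbation property at a normal point of a system $y\in C$, $G(y)\in K$ is equivalent to a basic constraint qualification and to the Lagrange multiplier rule. We determine all pairs $(X,C)$, with $X$ a real smooth, strictly convex, reflexive Banach space and $C$ closed and convex, for which this theorem holds for every $G$ and $K$. The perturbation is carried into $X$ by the inverse duality mapping. If $\dim X\ge3$ and $C$ has dense affine hull and contains no line, the theorem holds exactly when $X$ is a Hilbert space or, up to isometry, $C$ is an order interval in an $L_p$ space. The remaining cases are also classified. Whenever the theorem fails, it fails for a single linear inequality with a Slater point.

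**Key Words.** Best approximation, perturbation property, strong CHIP, duality mapping, $L^p$-summand.

## 1. Introduction

Consider the approximation problem

$$\min\|x-y\|\quad\text{subject to}\quad y\in S:=C\cap G^{-1}(K),\tag{1.1}$$

where $C$ and $K$ are nonempty closed convex sets in Banach spaces $X$ and $Y$, and $G:X\to Y$ is differentiable. Projecting onto $C$ is often easy, so one would like to solve (1.1) by projecting a perturbation of $x$ onto $C$. Throughout, $X$ is real, reflexive, smooth and strictly convex, with duality mapping $J$. The *perturbation property* at $x_0\in S$ requires that, for every $x\in X$,

$$x_0\in \mathrm P_S(x)\iff x_0=\mathrm P_C\big(x-J^{-1}G'(x_0)^*\lambda\big)\ \text{ for some }\lambda\in\mathcal N_K(G(x_0)).\tag{1.2}$$

In a Hilbert space $J$ is the identity. In general, the use of $J^{-1}$ is dictated by the case where $C=X$ and $S$ is a half-space.

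The subject goes back to Micchelli, Smith, Swetits and Ward [1], who described nonnegative interpolants of least $L_p$ norm. In Hilbert spaces, Deutsch, Li and Ward [2] characterized (1.2) for linear constraints by the strong conical hull intersection property (strong CHIP). Li and Jin [3] and Li and Ng [4] treated nonlinear inequalities. The result closest to ours is that of He and Ng [5, Theorem 3.2]: at a normal point of (1.1), in a Hilbert space, (1.2) is equivalent to a basic constraint qualification and to the Lagrange rule. Later work [6, 7] treats nonconvex and nonsmooth descriptions of convex sets in $\mathbb R^n$.

In Banach spaces, Li and Ng [8] related constraint qualifications for convex systems to characterizations of best approximations by linear functionals. Passing from such a characterization to (1.2) is obstructed by the nonlinearity of $J$. Even the cone $\mathrm P_C^{-1}(x_0)-x_0$ need not be convex [9].

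We extend the theorem of He and Ng to an explicit class of *admissible* sets (Theorem 3.1). This class contains all closed convex sets in Hilbert spaces and all order intervals in $L_p$, $1<p<\infty$. Our main result, Theorem 3.2, shows that the theorem holds for no other set in any space of the class considered. No interior point, separability or lattice structure is assumed. In particular, the perturbation property yields an isometric characterization of $L_p$ spaces of dimension at least three (Corollary 5.2).

Most of the work lies in the necessity part. It uses three classical ideas: Gorman's principle that overlapping separable groups of variables force additivity [10], Bohnenblust's functional equation [11], and the theory of $L^p$-projections [12]. Here no coordinates are given in advance, and the projections that arise need not commute.

Section 2 contains the geometric preliminaries. Section 3 states the main results and proves sufficiency, Section 4 proves necessity, and Section 5 gives applications.

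## 2. Notations, preliminaries and blocks

The mapping $J:X\to X^*$ is the Gâteaux derivative of $\frac12\|\cdot\|^2$. It is a strictly monotone bijection with $J(tx)=tJx$ for real $t$, and both $J$ and $J^{-1}$ are norm-to-weak continuous. For $1<p<\infty$, the derivative of $\frac1p\|\cdot\|^p$ is $J_px=\|x\|^{p-2}Jx$. The duality mapping of a closed subspace $F$ is $f\mapsto Jf|_F$. We write $\xi\sim\eta$ if $\xi=t\eta$ for some $t>0$.

The symbols $\mathrm P_W$, $\mathcal T_W$ and $\mathcal N_W$ denote the metric projection, the contingent cone and, for convex $W$, the normal cone. For $c\in C$ put

$$N_c:=\mathcal N_C(c),\qquad D_c:=J^{-1}N_c.$$

Then $c=\mathrm P_C(x)$ if and only if $x-c\in D_c$.

**Definition 2.1** ([5]). For $x_0\in S$ let

$$\mathbf T^G(x_0):=G'(x_0)^{-1}\mathcal T_K(G(x_0)),\qquad S_0:=C\cap(x_0+\mathbf T^G(x_0)).$$

The point $x_0$ is *normal* if $S\subseteq S_0\subseteq x_0+\overline{\mathrm{co}}\,\mathcal T_S(x_0)$.

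For a closed subspace $F$, let $F^\perp$ be its annihilator and put $F^\circ:=J^{-1}(F^\perp)=\mathrm P_F^{-1}(0)$. If $F^\circ$ is a linear subspace, then $X=F\oplus F^\circ$ and $\mathrm P_F$ is the corresponding bounded linear projection.

**Definition 2.2.** A closed subspace $F$ with $\dim F\ge2$ is a *block* if $F^\circ$ is linear and

$$\|e+f\|=\|e+f'\|\quad\text{whenever } e\in F^\circ,\ f,f'\in F,\ \|f\|=\|f'\|.$$

**Lemma 2.1.** Let $F$ be a closed subspace with $\dim F\ge2$ and $F^\circ$ linear, and put $Q=\mathrm P_F$. Then $F$ is a block if and only if $Jx|_F$ and $J(Qx)|_F$ are linearly dependent for a dense set of $x$. In that case $\sigma=2Q-I$ is an isometry, and

$$J\sigma=\sigma^*J,\qquad JF=(F^\circ)^\perp,\qquad Q^*Jx\sim JQx\quad(x\in X).\tag{2.1}$$

*Proof.* By weak continuity, dependence on a dense set implies dependence everywhere. Then $f\mapsto\|e+f\|$ has zero derivative along each $C^1$ curve in a sphere of $F$ centered at $0$. Any two points of the sphere are joined by such a curve, so $F$ is a block. The converse is the chain rule.

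For a block, $\|f-e\|=\|e-f\|=\|e+f\|$. Thus $\sigma$ is an isometric involution, and $J\sigma=\sigma^*J$. Comparing the fixed points of $\sigma$ and $\sigma^*$ gives the second formula. The third follows from the dependence, the factor being positive because $\langle J(e+f),f\rangle>\langle Je,f\rangle=0$ for $f\ne0$. □

We write $X=F\oplus_pE$ if $X=F\oplus E$ and $\|f+e\|^p=\|f\|^p+\|e\|^p$. Then $F$ is an *$L^p$-summand*, $E=F^\circ$, and $\pi=\mathrm P_F$ is an *$L^p$-projection*. Differentiation gives

$$J_p\pi=\pi^*J_p,\qquad J_p(x+E)=J_px+F^\perp.\tag{2.2}$$

**Proposition 2.1** (Behrends; see [12, Chapter 1]). A real Banach space not isometric to $\ell_1^2$ has $L^p$-summands other than $\{0\}$ and itself for at most one $p$.

**Lemma 2.2.** (a) If $F^\circ$ is linear and $J_p(x+e)-J_px\in F^\perp$ for all $x\in X$ and $e\in F^\circ$, then $F$ is an $L^p$-summand.

(b) The intersection of two $L^p$-summands is an $L^p$-summand.

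*Proof.* In (a), $f\mapsto\|f+e\|^p-\|f\|^p$ has zero derivative on $F$.

For (b), put $F=F_1\cap F_2$ and $E=\overline{F_1^\circ+F_2^\circ}$. By (2.2), $J_p(x+E)\subseteq J_px+F^\perp$, so $E\subseteq F^\circ$. Also $J_p(F_1^\circ+F_2^\circ)=F_1^\perp+F_2^\perp$ is dense in $F^\perp$, so $F^\circ\subseteq E$. Now apply (a). □

For blocks $F_i$ we write $E_i=F_i^\circ$, $Q_i=\mathrm P_{F_i}$ and $\sigma_i=2Q_i-I$. Two blocks are *orthogonal* if $F_1\subseteq E_2$; this relation is symmetric by (2.1). They *cross* if they are not orthogonal and neither contains the other. They *overlap* if they cross and $F_1\cap F_2\ne\{0\}$.

**Lemma 2.3.** The closure of the union of a chain of blocks is a block. The closed sum of two nonorthogonal blocks is a block.

*Proof.* In both cases the resulting subspace $F$ has $F^\circ=\bigcap E_i$, which is linear. Put $Q=\mathrm P_F$, $\xi=Jx$ and $\eta=JQx$. For each block $F_i\subseteq F$ we have $Q_iQ=Q_i$, so (2.1) gives $\xi|_{F_i}=\theta_i\eta|_{F_i}$ with $\theta_i>0$. For a chain, Lemma 2.1 applies at once.

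For a sum, we may assume that $F_1$ and $F_2$ cross. Consider also the block $F_3=\sigma_1F_2\subseteq F$. Evaluating $\xi$ at $v+\sigma_1v\in F_1$, for $v\in F_2$, gives

$$(\theta_2-\theta_1)\,\eta|_{F_2}+(\theta_3-\theta_1)\,(\sigma_1^*\eta)|_{F_2}=0.$$

The two functionals here are positive multiples of $J(Q_2x)|_{F_2}$ and $J(Q_2\sigma_1x)|_{F_2}$. Hence $\theta_1=\theta_2$ whenever $Q_2x$ and $Q_2\sigma_1x$ are linearly independent.

The subspaces $Q_2E_1$ and $Q_2F_1$ are nonzero and their sum is $F_2$. So there are $e\in E_1$ and $f\in F_1$ with $Q_2e$, $Q_2f$ independent, and $x=e+f$ has the required property. The property then holds on a dense set, because it is implied by the nonvanishing of a nonzero quadratic polynomial in $x$. Lemma 2.1 applies again. □

**Lemma 2.4.** If $F_1$ and $F_2$ overlap, then for some $p\in(1,\infty)$ both are $L^p$-summands of $\overline{F_1+F_2}$.

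*Proof.* We may assume that $X=\overline{F_1+F_2}$. Fix a unit vector $w\in F_1\cap F_2$. By (2.1), the inclusions $E_2\subseteq F_1$ and $E_1\subseteq F_2$ are equivalent.

*Case 1: these inclusions hold.* Choose unit vectors $e_i\in E_i$ and put $\psi(s,t)=\|se_1+te_2\|$ for $s,t\ge0$. Then

$$\|se_1+f\|=\psi(s,\|f\|)\quad(f\in F_1),\qquad \|f+te_2\|=\psi(\|f\|,t)\quad(f\in F_2).$$

In particular, $\psi$ does not depend on the choice of $e_1,e_2$. Computing $\|se_1+rw+te_2\|$ in two ways gives $\psi(s,\psi(r,t))=\psi(\psi(s,r),t)$.

We now follow Bohnenblust [11]. Put $a_1=1$ and $a_{n+1}=\psi(a_n,1)$. This sequence is strictly increasing, with $a_{m+n}=\psi(a_m,a_n)$, $a_{mn}=a_ma_n$ and $a_2<2$. Thus $a_n=n^{1/p}$ for some $p\in(1,\infty)$. Homogeneity and continuity give $\psi(s,t)=(s^p+t^p)^{1/p}$, as required.

*Case 2: the inclusions fail.* By symmetry it suffices to prove $X=F_1\oplus_2E_1$. Choose $\bar e\in E_2$ with $z:=\bar e-Q_1\bar e\ne0$. For $e\in E_1+E_2$ define

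$$\omega(e)=\langle J(w+e),w\rangle,\qquad h(e)=\frac{J(w+e)}{\omega(e)}-Jw.$$

For $e_i\in E_i$ we have $J(w+e+e_i)|_{F_i}\sim J(w+e)|_{F_i}$. Therefore $\omega>0$ and $h(e+e_i)-h(e)\in F_i^\perp$. Since $h(0)=0$ and $F_1^\perp\cap F_2^\perp=\{0\}$,

$$h(e_1+e_2)=h(e_1)+h(e_2)\qquad(e_i\in E_i).$$

Also $h\sigma_1=\sigma_1^*h$. For $e\in E_1$ we have $\sigma_1(-e-s\bar e)=e+2sz-s\bar e$, and so

$$h(e+2sz)+h(-s\bar e)=h(e)+\sigma_1^*h(-s\bar e).$$

Thus $h(e+tz)-h(e)$ is independent of $e\in E_1$, and equals $h(tz)$. It is additive and weakly continuous in $t$, hence equal to $t\zeta$ with $\zeta=h(z)$. Here $\zeta\ne0$, because $w+z$ is not a multiple of $w$.

Fix $e\in E_1$, and put $x=w+e$, $\xi=Jw+h(e)$ and $\gamma(t)=\omega(e+tz)$. Then

$$J(x+tz)=\gamma(t)(\xi+t\zeta).\tag{2.3}$$

Consequently $\|x+tz\|^2=\gamma(t)q(t)$, where $q(t)=\langle\xi+t\zeta,x+tz\rangle>0$. So $\gamma$ is differentiable. Differentiating this identity and using (2.3), we get

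$$\gamma'(t)q(t)=\gamma(t)\big(\langle\xi,z\rangle-\langle\zeta,x\rangle\big).$$

Hence $\gamma$ is monotone. Dividing (2.3) by $t$ shows that, as $t\to\pm\infty$, $\gamma(t)$ tends to the number $\kappa$ defined by $Jz=\kappa\zeta$. Therefore $\gamma\equiv\kappa$.

Since $\kappa$ does not depend on $e$, we have $\omega\equiv\omega(0)=1$ on $E_1$. By homogeneity $\langle J(sw+e),w\rangle=s$, and integration gives $\|sw+e\|^2=s^2+\|e\|^2$. As $F_1$ is a block, $X=F_1\oplus_2E_1$. □

**Lemma 2.5.** Let $F_1$ and $F_2$ cross, with $F_1\cap F_2=\{0\}$. If $F_1\cap E_2\neq\{0\}$ or $\dim F_2\ge3$, then some block overlaps $F_1$.

*Proof.* It suffices to find a linear isometric involution $\tau$ that fixes a nonzero vector of $F_1$ and satisfies $\tau F_1\ne F_1$. Then $\tau F_1$ overlaps $F_1$. If $F_1\cap E_2\ne\{0\}$, take $\tau=-\sigma_2$.

Let $\dim F_2\ge3$. If $f\in F_2$ and $Jf$ vanishes on $Q_2E_1$, then it vanishes on $E_1$, so $f\in F_1\cap F_2=\{0\}$. Thus $Q_2E_1$ is dense in $F_2$. Likewise $Q_1E_2$ is dense in $F_1$. We can therefore choose $e_2\in E_2$ such that, with $f_1=Q_1e_2$,

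$$0\ne z:=Q_2f_1=-Q_2(I-Q_1)e_2\in Q_2E_1.$$

Put $W=F_2\cap\ker Jz$. For $e\in E_1$ let $v=Q_2e$ and $x=e+tf_1$. Restricting the identity $Jx+J\sigma_1x=2Q_1^*Jx$ to $W$ and using (2.1), we obtain

$$J(v+tz)|_W\sim J(v-tz)|_W.$$

We may replace $v$ by $v+tz\in Q_2E_1$. By density, $J(v+2tz)|_W$ and $Jv|_W$ are then dependent for all $v\in F_2$ and all $t$. By Lemma 2.1, $W$ is a block of the space $F_2$, with complement $\mathbb Rz$.

The reflection $\tau x=x-2\|z\|^{-2}\langle Jz,x\rangle z$ is thus an isometry of $F_2$. It is the identity on $E_2$, so it is an isometry of $X$. It fixes $F_1\cap\ker Jz\ne\{0\}$, and $\tau f_1=f_1-2z\notin F_1$. □

## 3. Perturbation property and admissible sets

The properties studied here are invariant under translation, so we assume that $0\in C$. Let $V$ be the closed linear span of $C$. An *order interval* in $L_p(\nu)$ is a nonempty set $\{y:g_-\le y\le g_+\text{ a.e.}\}$, where $g_\pm$ are measurable and may take infinite values.

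**Definition 3.1.** The set $C$ is *admissible* if

(A0) $V^\circ$ is linear, and $V$ is a block when $\dim V\ge2$,

and at least one of the following holds, zero summands being allowed:

(A1) $\dim V\le2$.

(A2) $C=\{v\in V:\langle n,v\rangle\in \Lambda\}$, where $\Lambda$ is a closed interval, $0\ne n\in V^*$, and $\ker n$ is a block of $V$.

(A3) $V=H\oplus_2V_0$ and $C=C_0+V_0$, where $H$ is a Hilbert space and $C_0\subseteq H$.

(A4) Up to a linear isometry, $V=L_p(\nu)\oplus_pV_0$ and $C=C_0+V_0$, where $1<p<\infty$ and $C_0$ is an order interval in $L_p(\nu)$.

Condition (A0) is automatic when $C$ has dense affine hull. Admissibility is linked to (1.2) by the identity

$$J(D_c+\mathbb R_+u)=N_c+\mathbb R_+Ju.\tag{3.1}$$

**Proposition 3.1.** (a) Under (A0), identity (3.1) holds for $(c,u)$ in $X$ if and only if it holds for $(c,\mathrm P_Vu)$ in the space $V$.

(b) If $C$ is admissible, then (3.1) holds for all $c\in C$ and $u\in X$.

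*Proof.* (a) We have $Jx|_V\sim J(\mathrm P_Vx)|_V$, by (2.1) or, if $\dim V\le1$, by strict monotonicity. Membership of a functional in $N_c$ depends only on its restriction to $V$. Hence each of the relations $x\in D_c+\mathbb R_+u$ and $Jx\in N_c+\mathbb R_+Ju$ is equivalent to the same relation for $\mathrm P_Vx$ and $\mathrm P_Vu$ in $V$.

(b) By (a), we may assume that $V=X$. Suppose that $J$ maps a two-dimensional subspace into a two-dimensional subspace. It then induces a homeomorphism between their circles of rays. This homeomorphism preserves antipodal pairs, and hence shorter arcs. For $d,u$ in the first subspace we get

$$J(\mathbb R_+d+\mathbb R_+u)=\mathbb R_+Jd+\mathbb R_+Ju.$$

Taking the union over $d\in D_c$ settles (A1), dimensions below two being trivial. It also settles (A2). There $D_c\subseteq\mathbb Rz$ with $z=J^{-1}n$, and by (2.1), $J$ maps $\operatorname{span}\{z,f\}$ into $\operatorname{span}\{n,Jf\}$ for each $f\in\ker n$.

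In case (A3), with $p=2$, and in case (A4), we claim that

$$x-u\in D_c\iff J_px-J_pu\in N_c.\tag{3.2}$$

This implies (3.1). By (2.2), both sides force $x$ and $u$ to have the same component in $V_0$, so we may omit that summand. In a Hilbert space (3.2) is immediate. For an order interval, each of $N_c$ and $D_c$ consists of the functions that are nonnegative on $\{c>g_-\}$ and nonpositive on $\{c<g_+\}$. Since $J_px=|x|^{p-1}\operatorname{sgn}x$, the functions $x-u$ and $J_px-J_pu$ have the same sign pointwise. □

For $x_0\in S$ put $M:=\mathcal N_C(x_0)+G'(x_0)^*\mathcal N_K(G(x_0))$, and consider the following statements.

(i) The basic constraint qualification $\mathcal N_{S_0}(x_0)=M$ holds.

(ii) The perturbation property (1.2) holds for every $x\in X$.

(iii) For every continuous, convex, Gâteaux differentiable $f:X\to\mathbb R$, the point $x_0$ minimizes $f$ over $S$ if and only if $-f'(x_0)\in M$.

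**Theorem 3.1.** Let $C$ be admissible and $x_0\in S$. Then (iii) implies (ii), and (ii) implies both (i) and $S\subseteq S_0$. If $x_0$ is normal, then (i), (ii) and (iii) are equivalent.

*Proof.* Put $\Pi=\{J(x-x_0):x_0\in\mathrm P_S(x)\}$. By (3.1), the right side of (1.2) says that $J(x-x_0)\in M$. Thus (ii) means $\Pi=M$. This follows from (iii) on taking $f=\frac12\|x-\cdot\|^2$.

Assume $\Pi=M$. For $Ju\in M$, $y\in S$ and $t>0$ we have $\|tu-(y-x_0)\|\ge\|tu\|$. Letting $t\to\infty$ gives $\langle Ju,y-x_0\rangle\le0$. Since $\mathbf T^G(x_0)$ is the polar of $G'(x_0)^*\mathcal N_K(G(x_0))$, it follows that $S\subseteq S_0$. Hence $\mathcal N_{S_0}(x_0)\subseteq\Pi=M$. The reverse inclusion always holds, so (i) follows.

Finally assume (i) at a normal point. We argue as in [5]. If $x_0$ minimizes $f$ over $S$, then $f'(x_0)\ge0$ on $\mathcal T_S(x_0)$, because $f$ is locally Lipschitz. Normality gives $-f'(x_0)\in\mathcal N_{S_0}(x_0)=M$. Conversely, this inclusion makes $x_0$ a minimizer over $S_0\supseteq S$. □

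**Theorem 3.2.** Let $C$ be a nonempty closed convex set in a real reflexive, smooth, strictly convex Banach space $X$. The following are equivalent.

(a) For all $Y$, $K$ and $G$, statements (i), (ii) and (iii) are equivalent at every normal point of $C\cap G^{-1}(K)$.

(b) For all $a\in X^*$ and all real $\beta>\inf_C a$, the system $y\in C$, $\langle a,y\rangle\le\beta$ has the perturbation property at every feasible point.

(c) $C$ is admissible.

*Proof.* Theorem 3.1 gives (c)⇒(a). The feasible points of the systems in (b) are normal, and they satisfy (i) by Slater's condition. So (a)⇒(b).

Assume (b), and let $c\in C$ and $-Ju\notin N_c$. Then $a=Ju$ and $\beta=\langle a,c\rangle$ satisfy Slater's condition, and the normal cone of the feasible set at $c$ is $N_c+\mathbb R_+Ju$. Property (1.2) at $c$ becomes

$$J(D_c+\mathbb R_+u)=N_c+\mathbb R_+Ju\qquad(c\in C,\ -Ju\notin N_c).\tag{3.3}$$

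Section 4 shows that (3.3) implies (c). □

In a Hilbert space every $C$ satisfies (A0) and (A3), so (c)⇒(a) contains [5, Theorem 3.2].

## 4. Necessity of admissibility

Assume (3.3) throughout this section. Put

$$F_c:=\{v\in X:\langle n,v\rangle=0\text{ for all }n\in N_c\},\qquad R:=\bigcap_{c\in C}F_c.$$

Since $C$ is the intersection of its supporting half-spaces, $R$ is its lineality space $\{v:C+\mathbb Rv=C\}$. If a curve $c(\cdot)$ in $C$ is differentiable at an interior parameter $t$, then

$$c'(t)\in F_{c(t)},\tag{4.1}$$

because $\langle n,c(\cdot)\rangle$ is maximal at $t$ for each $n\in N_{c(t)}$.

We show first that the $F_c$ of dimension at least two are blocks. Outside cases (A1) and (A2), we then show that all $F_c$ are $L^p$-summands, and recover $C$ from them. Write $\Gamma_v=\{x:\langle Jx,v\rangle\ge0\}$.

**Lemma 4.1.** (a) If $\langle n,v\rangle\ge0$ for all $n\in N_c$, then $\Gamma_v+D_c\subseteq\Gamma_v$.

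(b) $F_c^\circ=\overline{\operatorname{span}}\,D_c$, and $F_c$ is a block if $\dim F_c\ge2$.

(c) Condition (A0) holds.

*Proof.* (a) Let $v\ne0$. If $\langle Jx,v\rangle>0$, then $-Jx\notin N_c$, and (3.3) gives $x+D_c\subseteq\Gamma_v$. For general $x\in\Gamma_v$, apply this to $x+\varepsilon v$ and let $\varepsilon\downarrow0$.

(b) Put $E=\overline{\operatorname{span}}\,D_c$. For $v\in F_c$, the closed symmetric set $Z_v=\Gamma_v\cap\Gamma_{-v}$ is invariant under translation by $D_c$, and hence by $E$. Thus $J(x+e)|_{F_c}$ and $Jx|_{F_c}$ have the same kernel for $e\in E$. In particular $E\subseteq F_c^\circ$.

Condition (3.3) is unchanged when $(X,J,D_c)$ and $(X^*,J^{-1},N_c)$ are interchanged. So for $\xi\in E^\perp$, the set $\{\eta:\langle\xi,J^{-1}\eta\rangle=0\}$ is invariant under translation by $\overline{\operatorname{span}}\,N_c=F_c^\perp$. This gives $F_c^\circ\subseteq E$. Now apply Lemma 2.1.

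(c) If $v=c'-c''$ with $c',c''\in C$, and $c$ is their midpoint, then $v\in F_c$ and $V^\circ\subseteq D_c$. Thus $Z_v$ is invariant under translation by $V^\circ$. The multiples of such $v$ form a dense subspace of $V$. Hence, for $e\in V^\circ$, the functional $J(x+e)|_V$ is a nonzero multiple of $Jx|_V$. Taking $x\in V^\circ$ shows that $V^\circ$ is linear, and Lemma 2.1 completes the proof. □

By Proposition 3.1(a), **we may assume from now on that $V=X$**. Then $N_c\cap(-N_c)=\{0\}$ for all $c$. In view of (A1), we also assume that $\dim X\ge3$.

We use two standard facts. A Lipschitz map from $\mathbb R^k$ into a reflexive space is differentiable almost everywhere [13]. A Lipschitz map $\mathbb R^2\to\mathbb R^2$ sends null sets, and the set where its Jacobian vanishes, to null sets [14].

**Lemma 4.2.** Let $F\not\subseteq R$ be a closed subspace with $\dim F\ge2$ and $F^\circ$ linear, and let $0\ne a\in F^\perp$. Then some $c\in C$ satisfies

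$$\dim F_c\ge2,\qquad F_c\not\subseteq\ker a,\qquad F\not\subseteq F_c,\qquad F_c\not\subseteq F^\circ.\tag{4.2}$$

*Proof.* Put $Q=\mathrm P_F$ and $u=J^{-1}a$, so that $Qu=0$. Let $\Lambda$ be the interior of the interval $a(C)$; it is nonempty. For $\beta\in\Lambda$ let $C_\beta=C\cap a^{-1}(\beta)$ and $\mathrm P_\beta=\mathrm P_{C_\beta}$. At $c\in C_\beta$ we have $\pm a\notin N_c$ and $\mathcal N_{C_\beta}(c)=N_c+\mathbb Ra$. By (3.3),

$$c=\mathrm P_\beta x\iff x-c\in D_c+\mathbb Ru.\tag{4.3}$$

*Step 1: continuity of the projections.* Let $c=\mathrm P_\beta x$, $c'=\mathrm P_\beta x'$ and $v=c-c'$. The set $\Gamma_v$ contains $\mathbb Ru$. By Lemma 4.1(a), applied to $v$ and $-v$, it is invariant under adding $D_c$ and subtracting $D_{c'}$. So it contains $r=(x-c)-(x'-c')$, and

$$\|r\|^2\le\langle Jr,r+v\rangle\le\|r\|\,\|x-x'\|.$$

Thus $\mathrm P_\beta$ is 2-Lipschitz. The same argument without $u$ applies to $\mathrm P_C$.

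Moreover, $\beta\mapsto\operatorname{dist}(x,C_\beta)$ is convex and finite on $\Lambda$, hence continuous. Weak compactness and uniqueness of nearest points show that $\beta\mapsto\mathrm P_\beta x$ is weakly continuous.

*Step 2: choice of a segment.* Fix $\beta_0\in\Lambda$ and $y_0\in C_{\beta_0}$. Since $F\not\subseteq R$, there is $f\in F$ with $x:=y_0+f\notin C$. Put $c_0=\mathrm P_{\beta_0}x$. Then $\langle J(x-c_0),f\rangle\ge\|x-c_0\|^2>0$, so $Qx\ne Qc_0$.

Two points of $C$ at the same level of $a$ can be moved into $C_{\beta_0}$ by taking the same convex combination with a third point of $C$. Hence

$$\mathbb R_+(C_{\beta_0}-C_{\beta_0})=\mathbb R_+(C-C)\cap\ker a,$$

which is dense in $\ker a\supseteq F$. Since $\dim F\ge2$, there is $y\in C_{\beta_0}$ with $Qy$ off the line through $Qx$ and $Qc_0$. In particular,

$$Qc_0\notin[Qx,Qy].\tag{4.4}$$

Put $x(t)=(1-t)x+ty$.

*Step 3: almost every level.* Define the Lipschitz maps

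$$\phi(t,s)=\mathrm P_C(x(t)+su),\qquad \Theta(t,s)=(t,\langle a,\phi(t,s)\rangle).$$

By (4.3), each $(t,\beta)\in\mathbb R\times\Lambda$ equals $\Theta(t,s)$ for some $s$ with $\phi(t,s)=\mathrm P_\beta x(t)$. The points where $\phi$ is not differentiable or $\langle a,\partial_s\phi\rangle=0$ have a null image under $\Theta$. By (4.1) and Fubini's theorem, almost every $\beta\in\Lambda$ has the property

$$F_{\mathrm P_\beta x(t)}\not\subseteq\ker a\quad\text{for almost every }t.\tag{4.5}$$

*Step 4: conclusion.* Suppose that no $c$ satisfies (4.2). Take $\beta$ with property (4.5), and put $c(t)=\mathrm P_\beta x(t)$.

If $Qc(t)\ne Qx(t)$, then (4.3) gives $D_{c(t)}\not\subseteq F^\circ$, that is, $F\not\subseteq F_{c(t)}$. For almost every such $t$ we have $c'(t)\in F_{c(t)}\cap\ker a$ and $F_{c(t)}\not\subseteq\ker a$. Either $c'(t)=0$, or $\dim F_{c(t)}\ge2$ and our supposition gives $F_{c(t)}\subseteq F^\circ$. In both cases $Qc'(t)=0$. Thus $Qc(\cdot)$ is locally constant on the open set where it differs from $Qx(\cdot)$.

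For $\beta$ near $\beta_0$, (4.4) and weak continuity give $Qc(0)\notin[Qx,Qy]$. The set $\{t\in[0,1]:Qc(t)=Qc(0)\}$ is then open and closed in $[0,1]$, so $Q\mathrm P_\beta x=Q\mathrm P_\beta y$. Letting $\beta\to\beta_0$ through values satisfying (4.5), we get $Qc_0=Qy$. This contradicts (4.4). □

**Lemma 4.3.** Every block $F\ne X$ with $F\not\subseteq R$ is an $L^p$-summand of $X$ for some $p\in(1,\infty)$.

*Proof.* We first show that some block overlaps $F$.

If $\dim X<\infty$, then $C$ is the intersection of its supporting half-spaces at the points where $N_c$ is a ray [15, Theorem 18.8]. One of the corresponding hyperplanes $F_c$ does not contain $F$. It is a block, and it overlaps $F$.

Let $\dim X=\infty$, and suppose that no block overlaps $F$. By Lemma 2.5, every block $F'$ crossing $F$ satisfies

$$\dim F'=2,\qquad F\cap F'=F\cap (F')^\circ=\{0\}.\tag{4.6}$$

Lemma 4.2 supplies such an $F'$, so $\dim F=2$. If $f\in F$ and $Jf$ vanishes on $\mathrm P_FF'$, then $f\in F\cap(F')^\circ=\{0\}$. Hence $\mathrm P_FF'=F$, and $F\subseteq F'+\sigma F'$ with $\sigma=2\mathrm P_F-I$.

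Apply Lemma 4.2 again, with $a$ vanishing on the four-dimensional space $F+F'=F+\sigma F'$. We obtain a block $F''\not\subseteq F+F'$ crossing $F$. It cannot be orthogonal to both $F'$ and $\sigma F'$. Replacing $F'$ by $\sigma F'$ if necessary, we see from Lemma 2.3 that $F'+F''$ is a block of dimension three or four. It does not contain $F$, since otherwise it would equal $F+F'$. So it crosses $F$, contradicting (4.6).

Thus some block overlaps $F$. By Lemmas 2.3 and 2.4, $F$ is an $L^p$-summand of a strictly larger block, for some $p$. By Lemma 2.3 and Zorn's lemma, there is a maximal block $\widehat F\supsetneq F$ on which

$$\|x\|^p=\|\mathrm P_Fx\|^p+\|x-\mathrm P_Fx\|^p.$$

Suppose that $\widehat F\ne X$. By the first part, some block $B$ overlaps $\widehat F$. For some $q$, both are $L^q$-summands of the block $\overline{\widehat F+B}$. By Lemma 2.2(b), $\widehat F\cap B$ is a nontrivial $L^q$-summand of $\widehat F$, so $q=p$ by Proposition 2.1. But then $F$ is an $L^p$-summand of $\overline{\widehat F+B}$, contrary to maximality. □

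If $R=X$, then (A3) holds with $H=\{0\}$. If $R$ is a hyperplane, then $C$ is a slab or a half-space and $F_c=R$ at its boundary points, so (A2) holds by Lemma 4.1(b). It remains to treat the case $\operatorname{codim}R\ge2$.

**Lemma 4.4.** If $\operatorname{codim}R\ge2$, there is $p\in(1,\infty)$ such that every $F_c$ is an $L^p$-summand.

*Proof.* Apply Lemma 4.2 with $0\ne a\in R^\perp$ and $F=\ker a$. It gives a block $X':=F_{c_1}\ne X$ not contained in $R$. By Lemma 4.3, $X=X'\oplus_pX''$ for some $p$. By that lemma and Proposition 2.1, every block not contained in $R$ is an $L^p$-summand for this same $p$. Two cases remain: $F_c=R\ne\{0\}$, and $\dim F_c=1$.

We claim that in both cases some nonzero $f\in F_c$ lies in a proper $L^p$-summand. In the first case this holds because $R\subseteq X'$.

In the second case write $F_c=\mathbb Rf$ and $f=f'+f''$ with $f'\in X'$, $f''\in X''$. We may assume that both components are nonzero. The zero set of $\chi(x)=\langle J_px,f\rangle$ is $F_c^\circ$, which is a closed hyperplane $\ker g$ by Lemma 4.1(b). Since $\chi(f'),\chi(f'')>0$, both $g(f')$ and $g(f'')$ are nonzero. For $x'\in X'$ and $s=g(x')/g(f'')$ we have

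$$0=\chi(x'-sf'')=\chi(x')-\chi(sf'').$$

Thus $\chi(x')=\langle J_px',f'\rangle$ depends only on $g(x')$. For $k\in X'\cap\ker g$, integration gives $\|k+tf'\|^p=\|k\|^p+\|tf'\|^p$. So $\mathbb Rf'$ is an $L^p$-summand of $X'$, and likewise $\mathbb Rf''$ is one of $X''$. Their sum is an $L^p$-summand containing $f$, and it is proper because $\dim X\ge3$. This proves the claim.

Let $v\ne0$ lie in the complement of a proper $L^p$-summand containing $f$. Fix $d\in D_c$. If $\langle Jx,f\rangle\ne0$, then (3.3) gives

$$J_p(x+d)-t(x)J_px\in N_c,\qquad t(x)=\frac{\langle J_p(x+d),f\rangle}{\langle J_px,f\rangle},$$

where the coefficient is found by evaluating at $f$. By (2.2), $t(x\pm sv)=t(x)$. Replace $x$ by $x\pm sv$, divide by $s^{p-1}$ and let $s\to\infty$. Since $N_c$ is weakly closed, $\pm(1-t(x))J_pv\in N_c$. Hence $t(x)=1$.

The points $x$ considered are dense, by strict monotonicity. So $J_p(x+d)-J_px\in F_c^\perp$ for all $x\in X$ and $d\in D_c$. This extends to $d\in\overline{\operatorname{span}}\,D_c=F_c^\circ$, and Lemma 2.2(a) applies. □

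The next lemma completes the proof of Theorem 3.2. The Boolean algebra and the pointwise norms in its proof are standard tools from [12].

**Lemma 4.5.** Suppose that every $F_c$ is an $L^p$-summand. Then (A3) holds if $p=2$, and (A4) holds if $p\ne2$.

*Proof. Step 1: a Boolean algebra.* Put

$$\delta(x,y)=J_p(x+y)-J_px-J_py,\qquad H=\{z:\delta(x,z)=0\text{ for all }x\}.$$

For each $L^p$-projection $\pi$, applying (2.2) to $\pi$ and $I-\pi$ gives

$$\pi^*\delta(x,y)=\delta(\pi x,\pi y)=\delta(\pi x,y)=\delta(x,\pi y).\tag{4.7}$$

If $\rho$ is another $L^p$-projection, then $\delta(x,\pi\rho y)=\delta(\pi x,\rho y)=\rho^*\delta(x,\pi y)$. Consequently

$$\pi\rho(I-\pi)X\subseteq H.\tag{4.8}$$

If $p\ne2$, then $H=\{0\}$, as one sees by taking $x=z$. If $p=2$, then $H$ is a closed subspace on which $J$ is linear, so it is a Hilbert space. In either case let $X_1\subseteq X$ be the annihilator of $JH$. By Lemma 2.2(a), $X=X_1\oplus_pH$. By (4.7) and (2.2), every $L^p$-projection leaves both summands invariant.

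Let $\mathcal B$ be the set of $L^p$-projections with range in $X_1$. Applying (4.8) to $\pi$ and $I-\pi$ shows that its members commute, so they form a Boolean algebra. For $\pi\le\rho$ we have $\|\rho x-\pi x\|^p=\|\rho x\|^p-\|\pi x\|^p$. Thus monotone nets in $\mathcal B$ converge strongly, and $\mathcal B$ is complete.

*Step 2: pointwise norms.* Fix $c\in C$ and $d\in D_c$. Let $\pi_d$ be the least $\pi\in\mathcal B$ with $\pi d=\mathrm P_{X_1}d$, and suppose that $\pi_d\ne0$. The function $\mu(\pi)=\|\pi d\|^p$ is strictly positive and countably additive on $\{\pi\in\mathcal B:\pi\le\pi_d\}$. We identify this algebra with the measure algebra of a finite measure space $(\Omega,\mu)$, by the Stone representation [16, 321J].

By the Radon–Nikodym theorem, each $x\in X$ determines a nonnegative $|x|\in L_p(\mu)$ with

$$\|\pi x\|^p=\int_\pi|x|^p\,d\mu\qquad(\pi\le\pi_d).$$

Almost everywhere, $|d|=1$, $|tx|=|t|\,|x|$ and $|x+y|\le|x|+|y|$. Indeed, if the last inequality failed, there would be constants $s,t$ and a set $\pi$ of positive measure on which $|x|<s$, $|y|<t$ and $|x+y|>s+t$. This would violate the triangle inequality for $\pi x$ and $\pi y$.

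*Step 3: a one-sided constraint.* We claim that

$$\pi_d(y-c)\in-\overline{\operatorname{cone}}\{\pi d:\pi\in\mathcal B,\ \pi\le\pi_d\}\qquad(y\in C),\tag{4.9}$$

where cone denotes the convex conic hull. Put $k=y-c$ and

$$\ell(t)=(1-t)d+tk,\qquad v(t)=\mathrm P_C(c+\ell(t))-c,\qquad m=\inf_{t\in[0,1]\cap\mathbb Q}|\ell(t)|.$$

By Step 1 of Lemma 4.2, $v$ is Lipschitz. Also $v(0)=0$ and $v(1)=k$. By continuity, $|\ell(t)|\ge m$ almost everywhere for each $t\in[0,1]$.

At a point of differentiability, $v'(t)$ lies in the $L^p$-summand $F_{c+v(t)}$ by (4.1), while $\ell(t)-v(t)$ lies in its complement. The product of the corresponding $L^p$-projection with $\pi_d$ belongs to $\mathcal B$. Therefore

$$|v'(t)|\;|\ell(t)-v(t)|=0\quad\mu\text{-a.e.}\tag{4.10}$$

For $\varepsilon>0$ let $A=\{m>2\varepsilon\}$, and consider the Lipschitz function

$$\Psi(t)=\int_A\min\{|v(t)|,\varepsilon\}\,d\mu.$$

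By (4.10), $|v'(t)|=0$ on $A\cap\{|v(t)|\le2\varepsilon\}$. Hence replacing $v(t)$ by $v(t)+sv'(t)$ changes the integrand only where $|s|\,|v'(t)|>\varepsilon$. It follows that

$$|\Psi(t+s)-\Psi(t)|\le o(s)+|s|\int_{\{|s||v'(t)|>\varepsilon\}}|v'(t)|\,d\mu=o(s).$$

So $\Psi$ is constant, and $\varepsilon\mu(A)=\Psi(1)=\Psi(0)=0$. Thus $m=0$ almost everywhere.

Since $|\ell(t)|\ge1-t-t|k|$, at almost every point of $\Omega$ this infimum is approached with $t$ bounded away from zero. Hence $\inf_{s\in\mathbb Q_+}|k+sd|=0$ almost everywhere. Given $\varepsilon>0$, partition $\Omega$ into countably many sets $\pi_j$ on which $|k+s_jd|<\varepsilon$, with constants $s_j\ge0$. Then

$$\Big\|\pi_dk+\sum_{j\le n}s_j\pi_jd\Big\|^p\le\varepsilon^p\mu(\Omega)+\sum_{j>n}\|\pi_jk\|^p.$$

This proves (4.9).

The assignment $1_\pi\mapsto\pi d$ extends to a linear isometry of $L_p(\mu)$ into $\pi_dX$. By (4.9) its range contains $\pi_d(C-c)$, whose span is dense in $\pi_dX$. So the isometry is onto. Under it, the members of $\mathcal B$ below $\pi_d$ are the multiplications by indicator functions.

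*Step 4: the case $p=2$.* If $\pi_d\ne0$, then $\pi_dX$ is a Hilbert space and an $L^2$-summand. By (4.7) it lies in $H$, which is impossible because it lies in $X_1$. Thus $D_c\subseteq H$ for every $c$. Hence $X_1\subseteq R$ and $C=(C\cap H)+X_1$, which is (A3).

*Step 5: the case $p\ne2$.* Here $X_1=X$. Take a maximal disjoint family of nonzero members of $\mathcal B$, each lying below some $\pi_d$, and let $\pi_*$ be its supremum. By maximality, $\pi_*\ge\pi_d$ for all $c$ and all $d\in D_c$. Step 3 identifies $\pi_*X$ with $L_p(\nu)$, where $\nu$ is a direct sum of finite measures and $\mathcal B$ acts by indicator functions. By (4.9), each $y\in C$ satisfies

$$(\pi_*y-\pi_*c)\,d\le0\quad\nu\text{-a.e.},\qquad\text{for all }c\in C,\ d\in D_c.\tag{4.11}$$

A point $y\notin C$ violates (4.11) for $c=\mathrm P_C(y)$ and $d=y-c$. So (4.11) describes $C$.

Each condition in (4.11) is an upper bound for $\pi_*y$ on $\{d>0\}$ and a lower bound on $\{d<0\}$. Let $g_+$ be the essential infimum of the upper bounds and $g_-$ the essential supremum of the lower bounds. These exist because $\nu$ is a direct sum of finite measures. Then (A4) holds with $V_0=\ker\pi_*$. □

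## 5. Applications to $L_p$ spaces and regular systems

**Corollary 5.1.** Let $X=L_p(\nu)$, where $\nu$ is $\sigma$-finite, $1<p<\infty$, $p\ne2$ and $\dim X\ge3$. Let $C$ be closed and convex with dense affine hull. Then the statements of Theorem 3.2 hold if and only if $C$ is an order interval. In that case the right side of (1.2) is equivalent to

$$x_0=\min\Big\{g_+,\ \max\big\{g_-,\ x-|w|^{1/(p-1)}\operatorname{sgn}w\big\}\Big\}\quad\text{for some }w\in G'(x_0)^*\mathcal N_K(G(x_0)).$$

*Proof.* Order intervals are admissible, and the projection onto one is truncation. The vectors $J^{-1}w$ and $J_p^{-1}w$ differ by a positive factor, which can be absorbed in $\lambda$.

Conversely, assume (3.3). By (4.8), each $L^p$-projection commutes with all multiplications by indicator functions, so it is itself such a multiplication. If $\operatorname{codim}R\ge2$, the exponent in Lemma 4.4 is $p$, by Proposition 2.1. Then (4.9) gives $(y-c)d\le0$ almost everywhere, and $C$ is an order interval as in Step 5 above.

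If $R$ is a hyperplane, it is a block. Partition the measure space into three sets of positive measure. The functions supported on some two of them form a block that overlaps $R$. By Lemma 2.4 and Proposition 2.1, $R$ is an $L^p$-summand. Thus $C$ is given by bounds on a single atom. The case $R=X$ is trivial. □

**Example 5.1.** In $L_p[0,1]$, $1<p<\infty$, statements (i)–(iii) are equivalent at every normal point when $C$ is the nonnegative cone, whatever $G$ and $K$ are. The closed cones of nondecreasing functions and of convex functions have dense span but are not order intervals. For each of them and each $p\ne2$, the perturbation property fails for some single linear inequality with a Slater point.

**Corollary 5.2.** Let $X$ be reflexive, smooth and strictly convex, with $\dim X\ge3$.

(a) Some closed convex set with dense affine hull and containing no line satisfies Theorem 3.2(b) if and only if $X$ is isometric to an $L_p$ space, $1<p<\infty$.

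(b) The closed unit ball satisfies Theorem 3.2(b) if and only if $X$ is a Hilbert space.

*Proof.* For these sets (A1) and (A2) are impossible, and $V_0=\{0\}$ in (A3) and (A4). Every Hilbert space is an $L_2$ space, and the nonnegative cone of $L_p$ is admissible. This gives (a). An order interval containing the unit ball of $L_p$ contains the sum of two disjointly supported unit vectors, so it is not the unit ball. This gives (b). □

Finally, we obtain a counterpart of [5, Theorem 3.3].

**Corollary 5.3.** Let $C$ be admissible and $G$ continuously differentiable. Suppose that Robinson's condition

$$G'(x_0)\big(\mathbb R_+(C-x_0)\big)-\mathbb R_+(K-G(x_0))=Y$$

holds at $x_0\in S$. Then (ii), (iii) and the inclusion $S\subseteq x_0+\mathcal T_S(x_0)$ are equivalent.

*Proof.* Under Robinson's condition, $\mathcal T_S(x_0)=\mathcal T_C(x_0)\cap\mathbf T^G(x_0)$, and the polar of this cone is $M$ [17]. The stated inclusion is therefore equivalent to $S\subseteq S_0$. When it holds, $x_0$ is normal and $\mathcal N_{S_0}(x_0)=M$. Theorem 3.1 now gives all the implications. □
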